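# A Short Proof of the Hochreiter–Obermayer Poisson Equation Theorem

Claude

*Autonomous unpublished manuscript*

Theorem 1 below is Theorem 2 of Hochreiter and Obermayer [1], with a sharper conclusion. Their assumptions of symmetry, positive definiteness and symmetric forces are not needed. The proof uses one family of test functions and dominated convergence.

**Theorem 1 (Poisson Equation)** *Let $T\subset\mathbb R^d$ be compact and let $k:T\times T\to\mathbb R$ be of class $C^2$. Suppose that uniform convergence, in the monotone sense specified below, holds for every smooth $\rho$. Then there are numbers $\lambda_l\ge0$ and a partition of $T$ into cells $U(\lambda_l)$ such that $k=\sum_l k_{U(\lambda_l)}$ and, on each cell,*

$$\nabla_a^2\big(-k_{U(\lambda_l)}(a,b)\big)=\lambda_l\,\delta_{U(\lambda_l)}(a-b).\tag{1}$$

*In fact the single cell $U(0)=T$ suffices.*

**Notation.** The kernel $k_U$ equals $k$ on $U\times U$ and is zero elsewhere. Since (1) involves a delta function, it means that for each $a$ in the cell both sides have the same integral against every smooth function of $b$. Differentiable functions on $T$ or $T\times T$ are restrictions of such functions on a neighborhood.

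Put $L(a,b):=\nabla_a^2(-k(a,b))$. A density difference $\rho$ generates the field

$$E_\rho(a)=-\int_T\nabla_ak(a,b)\,\rho(b)\,db,\qquad\text{so that}\qquad \nabla\cdot E_\rho(a)=\int_TL(a,b)\,\rho(b)\,db .$$

Starting from $\rho_0=\rho$, it evolves by the continuity equation [3, §2.3.1]

$$\partial_t\rho_t=-\nabla\cdot\big(|\rho_t|\,E_{\rho_t}\big),\qquad t\ge0,\tag{2}$$

understood pointwise on $T$ wherever $\rho_t\neq0$. *Uniform convergence* means that $\|\rho_t\|_\infty=\sup_T|\rho_t|$ decreases monotonically to zero. We use only $\|\rho_t\|_\infty\le\|\rho_0\|_\infty$.

The note [1] does not define this term. Its proof uses the hypothesis only through the *sign rule*

$$\operatorname{sign}\big(\nabla\cdot E_\rho(a)\big)=\operatorname{sign}\rho(a)\quad\text{at a global maximum $a$ of }|\rho|,$$

which expresses that the maximum decreases. Our proof also covers this formulation, because the sign rule gives inequality (3) below at once. No claim is made about mere decay as $t\to\infty$ without monotonicity.

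**Proof.**

**STEP 1 — The divergence is nonnegative at a peak.**

Call $a\in T$ a *peak* of a smooth function $\rho$ if $\rho(a)>0$, $\nabla\rho(a)=0$, and $|\rho(b)|<\rho(a)$ for all other $b\in T$. At a peak we have $\rho_t(a)\le\|\rho_t\|_\infty\le\rho_0(a)$. Equation (2) and the product rule therefore give

$$0\ \ge\ \partial_t\rho_t(a)\big|_{t=0}\ =\ -\rho(a)\,\nabla\cdot E_\rho(a).$$

Hence

$$\int_TL(a,b)\,\rho(b)\,db\ \ge\ 0\qquad\text{whenever $a$ is a peak of }\rho.\tag{3}$$

**STEP 2 — A peak can be added at any point at vanishing cost.**

Fix $a\in T$ and a smooth $\psi$ with $|\psi|<1$ on $T$. Set

$$g_n(b):=e^{-n\|b-a\|^2},\qquad \rho_n:=g_n+(1-g_n)\,\psi.\tag{4}$$

Then $\rho_n(a)=1$ and $\nabla\rho_n(a)=0$. At every other point of $T$,

$$|\rho_n|\le g_n+(1-g_n)|\psi|<1\qquad\text{and}\qquad\rho_n\to\psi .$$

So $a$ is a peak of each $\rho_n$. The function $L(a,\cdot)$ is bounded on $T$ and $\{a\}$ is a null set. Dominated convergence and (3) yield

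$$\int_TL(a,b)\,\psi(b)\,db=\lim_{n\to\infty}\int_TL(a,b)\,\rho_n(b)\,db\ \ge\ 0 .$$

**STEP 3 — Conclusion.**

The same inequality holds for $-\psi$, so the integral is zero. By scaling, it is zero for every smooth $\psi$ and every $a\in T$. This is (1) with the single cell $U(0)=T$ and $k_{U(0)}=k$. ∎

**Remark 1 (Earlier Work)** The only earlier proof I know is the one in [1], the supplement to [2]. It factorizes $k$, expands $L$ by Mercer's theorem, compares eigenfunctions with different eigenvalues, and assembles the partition from the eigenfunctions.

The idea of testing with a narrow spike on a background comes from Step 3 of that proof. There the spike has *mass* one, so its contribution must be computed, cancelled by a tuned background, and controlled by an error estimate. The spike in (4) has *height* one, so its contribution disappears. The background is then arbitrary, and no spectral theory is needed. Changing a function on a small set while barely changing its image under an operator is also the device behind Daugavet's theorem [4].

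**Remark 2 (Only $\lambda=0$ Can Occur)** The value $\lambda=0$ is forced by the statement in [1], whatever proof is used. If $k$ is $C^2$ and (1) holds on a cell $U$ containing $a$, then testing with $g_n$ gives $\lambda_l=\int_UL(a,b)\,g_n(b)\,db\to0$.

Our proof also shows that (3) forces $\nabla\cdot E_\rho\equiv0$. Thus no $C^2$ kernel satisfies the strict sign rule for all $\rho$. The weaker hypothesis that we use, $\|\rho_t\|_\infty\le\|\rho_0\|_\infty$, does hold for some kernels, such as constant ones.

**Remark 3 (Total Charge Zero)** Like [1], we have allowed test functions with nonzero integral. Suppose that $k$ is symmetric and positive definite, as in [1], and that $T$ is the closure of its interior. Then the hypothesis is needed only for $\int_T\rho=0$.

To see this, take $\int_T\psi=0$ and $|\psi|\le\frac12$ in (4). The mean $m_n$ of $\rho_n$ over $T$ tends to $0$, and $\rho_n\ge-\frac12$. So $a$ is a peak of $\rho_n-m_n$ for large $n$. Steps 2 and 3 now show that $L(a,\cdot)$ annihilates all smooth functions of mean zero, that is, $L(a,b)=c(a)$.

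Let $B(u,v):=\int_T\int_T k(a,b)u(a)v(b)\,da\,db$, and let $f$ be smooth with compact support in the interior of $T$. Integration by parts gives

$$B(\nabla^2f,v)=-\int_Tcf\ \int_Tv .$$

In particular $B(\nabla^2f,\nabla^2f)=0$, and the Cauchy–Schwarz inequality gives $B(\nabla^2f,1)=0$. Hence $\int_Tcf=0$ for all such $f$, and $c=0$.

Positive values of $\lambda$ require singular kernels, such as the Coulomb kernel, which lie outside the hypotheses of [1]. The next theorem is a supplement showing that the same test functions handle these. A *local peak* is defined like a peak, except that $|\rho(b)|<\rho(a)$ is required only for $b\ne a$ near $a$.

**Theorem 2 (Singular Kernels)** *Let $T$ be compact with interior $\Omega$, and let $k\in L^1(T\times T)$. Assume that $\Phi_\rho:=\int_Tk(\cdot,b)\rho(b)\,db$ is $C^2$ on $\Omega$ for every smooth $\rho$, and put $E_\rho:=-\nabla\Phi_\rho$. Assume that for each $a\in\Omega$ there is a finite signed Borel measure $\mu_a$ on $T$ with $\nabla\cdot E_\rho(a)=\int\rho\,d\mu_a$ for all smooth $\rho$. Write $\mu_a=\lambda(a)\delta_a+\nu_a$ with $\nu_a(\{a\})=0$, and let $\|\nu_a\|$ be the total variation of $\nu_a$.*

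*(i) We have $\nabla\cdot E_\rho(a)\ge0$ for all smooth $\rho$ with a peak at $a$ if and only if $\|\nu_a\|\le\lambda(a)$.*

*(ii) We have $\nabla\cdot E_\rho(a)\ge0$ for all smooth $\rho$ with a local peak at $a$ if and only if the Poisson equation $\mu_a=\lambda(a)\delta_a$ holds with $\lambda(a)\ge0$.*

*(iii) Suppose that the condition in (ii) holds at every $a\in\Omega$, and that $\nabla_ak=-\nabla_bk$ as distributions on $\Omega\times\Omega$. Then $\lambda$ is constant on each connected component of $\Omega$.*

**Proof.**

**STEP 1 — Global peaks.**

For any smooth $\psi$, dominated convergence applied to (4) gives

$$\int\rho_n\,d\mu_a\ \longrightarrow\ \lambda(a)+\int\psi\,d\nu_a.\tag{5}$$

Under the sign condition in (i), this limit is nonnegative whenever $|\psi|<1$. Smooth functions are dense in $C(T)$, so the infimum over these $\psi$ gives $\lambda(a)-\|\nu_a\|\ge0$. Conversely, at a peak, $\int\rho\,d\mu_a\ge\rho(a)\big(\lambda(a)-\|\nu_a\|\big)$.

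**STEP 2 — Local peaks.**

If $\psi(a)=0$, then $a$ is a local peak of $\rho_n$, however large $\psi$ is elsewhere. Under the sign condition in (ii), applying (5) to all real multiples of $\psi$ gives $\lambda(a)\ge0$ and $\int\psi\,d\nu_a=0$. So $\nu_a$ is a multiple of $\delta_a$, and therefore zero. The converse is immediate.

**STEP 3 — Symmetric forces.**

Here $-\nabla^2\Phi_\rho=\lambda\rho$ on $\Omega$, and the choice $\rho=1$ shows that $\lambda$ is continuous. For smooth $\rho$ with compact support in $\Omega$, symmetry of forces gives $\partial_i\Phi_\rho=\Phi_{\partial_i\rho}$. Applying $-\nabla^2$ yields $\partial_i(\lambda\rho)=\lambda\,\partial_i\rho$ as distributions. Thus $\rho\,\partial_i\lambda=0$ for all such $\rho$ and all $i$, so $\lambda$ is locally constant. ∎

**Remark 4 (Global Maxima Do Not Suffice for Singular Kernels)** Part (i) is the analogue for measures of a classical fact: the system $\dot x=-Ax$ never increases the maximum norm exactly when $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for every $i$ [5].

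For an example, take $T=[0,1]$ and $k(a,b)=\frac12e^{-|a-b|}$. This kernel is symmetric and positive definite and has symmetric forces. Here $\mu_a=\delta_a-k(a,b)\,db$, so $0<\|\nu_a\|<1=\lambda(a)$. The strict sign rule holds at global maxima, yet the Poisson equation fails. Local peaks therefore cannot be replaced by global ones in (ii).
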